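# A short proof of the combined confidence bounds for the Jarzynski estimator

Claude

*Autonomous unpublished manuscript*

The Jarzynski estimator turns finitely many measurements of nonequilibrium work into an estimate of an equilibrium free energy difference. Rajaganapathy, Hua, and Salapaka bounded its error by intersecting two confidence intervals, one from the empirical Bernstein inequality and one from the Dvoretzky-Kiefer-Wolfowitz-Massart inequality. We give a short, self-contained proof of their theorem that uses neither result. Both intervals follow from a single inequality, evaluated once at the sample and once at a two-valued truncation of it. The only tools are Markov's inequality and one-variable calculus. Since the two intervals hold on the same event, the bound on the failure probability also improves from $\delta+\eta$ to $\max[2\delta/3,\eta]$.

## I. INTRODUCTION

Experiments on single molecules and other small systems usually drive them out of equilibrium, even when the quantity sought is an equilibrium one. The Jarzynski equality [1],

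$$e^{-\beta\Delta F}=\langle e^{-\beta W}\rangle, \tag{1}$$

recovers the free energy difference $\Delta F$ from the work $W$ done in such an experiment at inverse temperature $\beta>0$. Given $N$ measurements, one uses the estimator

$$\Delta\hat F_N:=-\frac1\beta\ln\left[\frac1N\sum_{i=1}^N e^{-\beta W_i}\right]. \tag{2}$$

The bias of this estimator was studied for Gaussian work in [2] and for more general tails in [3]. The number of trials it requires was examined in [4]. In [5, Theorem 3], Rajaganapathy, Hua, and Salapaka obtained confidence bounds on $\Delta F$ for an unknown work distribution of bounded support. That theorem is the subject of this article.

The proof in [5] quotes two substantial results. The first is the empirical Bernstein inequality [6], whose standard proofs combine concentration of the mean with a separate concentration bound for the variance [6,7]. The second is the Dvoretzky-Kiefer-Wolfowitz-Massart (DKWM) inequality [8,9]. The shortest proof of it known to us, due to Reeve [10], uses a reverse martingale, Doob's inequality, a minimax lemma, and an estimate of relative entropy. Written out in full, this route requires: (1) concentration of the mean, (2) concentration of the variance, (3) uniform concentration of the empirical cumulative distribution function (CDF), and (4) a union bound over the two intervals.

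We start instead from a maximal inequality for a product of independent factors. It was conjectured by Wang and Zhao [11] and Gaffke [12], and proved in 2026 by Ming *et al.* [13] and, independently, by Zhu and Duchi [14]. For bounded variables the argument of Zhu and Duchi takes a few lines, and we give it in full as Lemma 1. Bounding the logarithm of such a product by a quadratic is an established way to reach bounds of empirical Bernstein type [15,16]. Our version of that step is closely related to the Cartwright-Field refinement of the arithmetic-geometric mean inequality [17]. The martingale in [10] is also such a product, formed from indicator variables.

What we add is Lemma 2, a bound that holds for every truncation of the sample at once, and the observation that it contains both intervals of [5]. The resulting proof: (1) quotes no concentration theorem, (2) never estimates the true variance or the true CDF, (3) allows the free parameters of the bounds to be optimized on the data, and (4) gives a higher confidence level.

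Section II fixes the assumptions and notation. The complete proof is in Sec. III. Its by-products are recorded in Sec. IV, and Sec. V compares it with the earlier route.

## II. THE JARZYNSKI ESTIMATOR

We use only the following properties of the experiment.

**Assumption 1.** (a) The work values $W_1,\dots,W_N$ are independent.

(b) Each $W_i$ satisfies Eq. (1).

(c) There are finite constants such that $W_{\min}<W_i\le W_{\max}$ almost surely for every $i$.

*Note.* In [5], the work values are independent and identically distributed with a density on $[W_{\min},W_{\max}]$, so Assumption 1 holds. An atom at $W_{\min}$ is discussed in Sec. IV.

We write

$$Y_i:=e^{-\beta W_i},\quad \mu:=e^{-\beta\Delta F},\quad m:=e^{-\beta W_{\max}},\quad M:=e^{-\beta W_{\min}},\quad R:=M-m.$$

Thus $Y_i\in[m,M]$ and $E[Y_i]=\mu$. For $z\in\mathbb R^N$, the empirical mean and standard deviation are

$$\bar z:=\frac1N\sum_{i=1}^N z_i,\qquad s(z):=\sqrt{\frac1N\sum_{i=1}^N(z_i-\bar z)^2}.$$

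In particular, $\bar Y=e^{-\beta\Delta\hat F_N}$. The empirical CDF $\hat\Phi_N(w)$ is the fraction of indices with $W_i\le w$. By Assumption 1(c), almost surely

$$\hat\Phi_N(W_{\min})=0,\qquad \hat\Phi_N(W_{\max})=1. \tag{3}$$

## III. CONFIDENCE BOUNDS

### A. Via a stopped product

The product below has mean one for each fixed $t$, so Markov's inequality bounds its tail. The first lemma shows that the same bound holds when $t$ is chosen after the data are seen. The proof is that of [14, Theorem 3.1].

**Lemma 1: Maximal inequality [13,14].** Let $X_1,\dots,X_N\ge-1$ be independent, bounded random variables with mean zero, and let $G(t):=\prod_{i=1}^N(1+tX_i)$. Then, for every $K>1$,

$$P\Big(\max_{0\le t\le1}G(t)\ge K\Big)\le\frac1K.$$

*Proof.* Let $\tau$ be the first $t\in[0,1]$ with $G(t)\ge K$, and let $\tau=1$ if there is none. Define $G_i$ and $\tau_i$ in the same way with the $i$th factor omitted. All these products are nonnegative on $[0,1]$.

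If $X_i\ge0$, then $G\ge G_i$, so $\tau\le\tau_i$. If $X_i\le0$, then $G\le G_i$, so $\tau\ge\tau_i$. Since $G'=\sum_iX_iG_i$, it follows that

$$G(\tau)=1+\sum_{i=1}^NX_i\int_0^{\tau}G_i(t)\,dt\;\le\;1+\sum_{i=1}^NX_i\int_0^{\tau_i}G_i(t)\,dt.$$

The last integral is bounded and independent of $X_i$, so $E[G(\tau)]\le1$. If the maximum of $G$ is at least $K$, then $G(\tau)\ge K$. Markov's inequality now gives the claim. ■

### B. Via truncated samples

The product $G$ can only decrease when a sample value is lowered. An upper bound on $G$ therefore applies to every truncation of the sample, at no further cost in probability.

**Lemma 2.** Let $Z_1,\dots,Z_N\ge0$ be independent, bounded random variables with common mean $\nu$, and let $\kappa>0$. With probability at least $1-e^{-N\kappa}$, every vector $z$ with $0\le z_i\le Z_i$ for all $i$ satisfies

$$\bar z-\nu\le s(z)\sqrt{2\kappa}+\kappa\bar z. \tag{4}$$

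*Proof.* If $\nu=0$, then all $Z_i$ vanish almost surely and the claim is trivial. Otherwise, apply Lemma 1 with $X_i=Z_i/\nu-1$ and $K=e^{N\kappa}$. For $c>0$ and $t=\nu/(\nu+c)$, we have $1+tX_i=(Z_i+c)/(\nu+c)$. Hence, with probability at least $1-e^{-N\kappa}$,

$$\frac1N\sum_{i=1}^N\ln(z_i+c)\le\ln(\nu+c)+\kappa \tag{5}$$

for all $c>0$ and all $z$ as in the statement.

Put $A:=\bar z+c\geq c$. For every $y\ge c$,

$$0\le\frac{y-A}{A}-\ln\frac yA=\int_A^y\frac{u-A}{Au}\,du\le\frac{(y-A)^2}{2Ac}.$$

We average the upper estimate over $y=z_i+c$, where the linear terms cancel. We then use Eq. (5), followed by the lower estimate at $y=\nu+c$. This gives

$$-\frac{s(z)^2}{2Ac}\le\frac1N\sum_{i=1}^N\ln\frac{z_i+c}{A}\le\ln\frac{\nu+c}{A}+\kappa\le\frac{\nu-\bar z}{A}+\kappa.$$

Multiplying by $A$ yields

$$\bar z-\nu\le\frac{s(z)^2}{2c}+\kappa c+\kappa\bar z.$$

Taking the infimum over $c>0$ gives Eq. (4). ■

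### C. Combined bounds

We now prove Theorem 3 of [5], with the same bounds and a higher confidence level. We use the convention $-\frac1\beta\ln x:=\infty$ for $x\le0$.

**Theorem 1.** Let Assumption 1 hold, and let $\delta,\eta\in(0,1)$. Define

$$\Psi_N:=s(Y)\sqrt{\frac{2\ln(3/\delta)}{N}}+R\,\frac{3\ln(3/\delta)}{N},\qquad \xi:=\sqrt{\frac{\ln(2/\eta)}{2N}}.$$

For $a,b\in[W_{\min},W_{\max}]$, define

$$U:=e^{-\beta a}\big[\hat\Phi_N(a)-\hat\Phi_N(W_{\min})-2\xi\big]+m\big[\hat\Phi_N(W_{\max})-\hat\Phi_N(a)-2\xi\big],$$

$$L:=M\big[\hat\Phi_N(b)-\hat\Phi_N(W_{\min})+2\xi\big]+e^{-\beta b}\big[\hat\Phi_N(W_{\max})-\hat\Phi_N(b)+2\xi\big].$$

Then, with probability at least $1-\max[2\delta/3,\eta]$, and hence at least $1-\delta-\eta$, the following hold simultaneously for all $a$ and $b$.

(i) The upper bound:

$$\Delta F\le\min\left[-\frac1\beta\ln\big(e^{-\beta\Delta\hat F_N}-\Psi_N\big),\,-\frac1\beta\ln U\right].$$

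(ii) The lower bound:

$$\Delta F\ge\max\left[-\frac1\beta\ln\big(e^{-\beta\Delta\hat F_N}+\Psi_N\big),\,-\frac1\beta\ln L\right].$$

*Proof.* Since $\Delta F=-\frac1\beta\ln\mu$, it suffices to show that $|\bar Y-\mu|\le\Psi_N$ and $U\le\mu\le L$. Set

$$\kappa:=\frac1N\min\big[\ln(3/\delta),\ln(2/\eta)\big].$$

Apply Lemma 2 to $Z_i=Y_i-m$, with $\nu=\mu-m$, and to $Z_i=M-Y_i$, with $\nu=M-\mu$. Both conclusions hold outside an event of probability at most $2e^{-N\kappa}=\max[2\delta/3,\eta]$. It remains to choose $z$.

*The whole sample.* Take $z=Z$. In both cases $s(z)=s(Y)$ and $\bar z\le R$, so Eq. (4) gives

$$|\bar Y-\mu|\le s(Y)\sqrt{2\kappa}+R\kappa\le\Psi_N. \tag{6}$$

*A two-valued truncation.* Suppose that $Z_i\ge h\ge0$ on a fraction $p$ of the indices. Take $z_i=h$ on these indices and $z_i=0$ elsewhere. Then $\bar z=hp$ and $s(z)=h\sqrt{p(1-p)}\le h/2$. Since $\kappa\le2\xi^2$, Eq. (4) gives $\nu\ge h(p-\xi-2\xi^2)$. For $\xi\le1/2$, this implies

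$$\nu\ge h(p-2\xi). \tag{7}$$

For $\xi>1/2$, Eq. (7) holds because its right side is at most zero.

Now $Y_i-m\ge e^{-\beta a}-m$ whenever $W_i\le a$, and $M-Y_i\ge M-e^{-\beta b}$ whenever $W_i>b$. By Eqs. (7) and (3),

$$\mu\ge m+(e^{-\beta a}-m)\big[\hat\Phi_N(a)-2\xi\big]=U+4\xi m\ge U,$$

$$\mu\le M-(M-e^{-\beta b})\big[1-\hat\Phi_N(b)-2\xi\big]=L-4\xi e^{-\beta b}\le L.$$

These are the required inequalities. ■

*Remark.* The event used in the proof does not depend on $a$ or $b$. The theorem therefore covers the data-dependent optimal choices $a^*$ and $b^*$ used in [5].

## IV. FURTHER RESULTS

### A. Sharper constants

Taking $\kappa=\ln(3/\delta)/N$ in Eq. (6), or $\kappa=\ln(2/\eta)/N$ in the derivation of Eq. (7), recovers Lemmas 1 and 2 of [5] individually. More generally, for any $\alpha\in(0,1)$, the choice $\kappa=\ln(2/\alpha)/N$ gives

$$\big|e^{-\beta\Delta\hat F_N}-e^{-\beta\Delta F}\big|\le s(Y)\sqrt{\frac{2\ln(2/\alpha)}{N}}+R\,\frac{\ln(2/\alpha)}{N} \tag{8}$$

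with probability at least $1-\alpha$. On the same event, $U\le\mu\le L$ holds with $\eta=\alpha$.

For 95% confidence, the prescription in [5] is $\delta=\eta=0.025$, for which $\Psi_N\approx3.09\,s(Y)/\sqrt N+14.4\,R/N$. By Theorem 1, that combined interval in fact has coverage at least 97.5%. At 95%, Eq. (8) allows $\Psi_N$ to be replaced by approximately $2.72\,s(Y)/\sqrt N+3.69\,R/N$.

### B. General work distributions

The proof does not require the $W_i$ to be identically distributed. Independent runs of different protocols between the same two equilibrium states may therefore be pooled.

Continuity of the work distribution is not required either. An atom at $W_{\min}$ was excluded only to obtain Eq. (3). If such an atom is allowed, the same proof applies once $\hat\Phi_N(W_{\min})$ is replaced by zero in $U$ and $L$. Without this replacement the statement can fail: if $W_i\equiv W_{\min}$ and $\xi<1/4$, then $L\le4\xi M<M=\mu$.

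## V. DISCUSSION

The bounds via the mean and via the CDF were introduced in [5] as two methods, each resting on its own concentration theorem. They are two evaluations of Eq. (4), and this accounts for the shorter proof.

The usual proofs of the empirical Bernstein inequality must fix their tuning parameter before the data are seen. They tune it to the true variance, and then need a second argument to compare that variance with the empirical one. Here the parameter $c$ is tuned directly to the sample. Similarly, the DKWM inequality permits $a$ and $b$ to depend on the data by controlling the entire CDF. Here that freedom follows from the monotonicity of a product in its factors. With both intervals valid on one event, no separate step is needed to combine them.

As in Theorem 3 of [5], the limits $W_{\min}$ and $W_{\max}$ must be true, nonrandom bounds on the work. Limits estimated from the same sample are not covered by Theorem 1 and would need a separate analysis.

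---

[1] C. Jarzynski, Nonequilibrium equality for free energy differences, *Phys. Rev. Lett.* **78**, 2690 (1997).

[2] J. Gore, F. Ritort, and C. Bustamante, Bias and error in estimates of equilibrium free-energy differences from nonequilibrium measurements, *Proc. Natl. Acad. Sci. USA* **100**, 12564 (2003).

[3] M. Palassini and F. Ritort, Improving free-energy estimates from unidirectional work measurements: Theory and experiment, *Phys. Rev. Lett.* **107**, 060601 (2011).

[4] N. Yunger Halpern and C. Jarzynski, Number of trials required to estimate a free-energy difference, using fluctuation relations, *Phys. Rev. E* **93**, 052144 (2016).

[5] S. Rajaganapathy, C. Hua, and M. Salapaka, Quantifying errors in the Jarzynski estimator (2026), DOI: 10.1103/mkch-jb15.

[6] J.-Y. Audibert, R. Munos, and C. Szepesvári, Tuning bandit algorithms in stochastic environments, in *Algorithmic Learning Theory* (Springer, Berlin, 2007), pp. 150–165.

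[7] A. Maurer and M. Pontil, Empirical Bernstein bounds and sample-variance penalization, in *Proceedings of the 22nd Conference on Learning Theory* (2009).

[8] A. Dvoretzky, J. Kiefer, and J. Wolfowitz, Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, *Ann. Math. Stat.* **27**, 642 (1956).

[9] P. Massart, The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality, *Ann. Probab.* **18**, 1269 (1990).

[10] H. W. J. Reeve, A short proof of the Dvoretzky-Kiefer-Wolfowitz-Massart inequality, arXiv:2403.16651 (2024).

[11] W. Wang and L. H. Zhao, Nonparametric tests for the mean of a non-negative population, *J. Stat. Plan. Inference* **110**, 75 (2003).

[12] N. Gaffke, Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable, *Math. Methods Stat.* **14**, 451 (2005).

[13] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith, Combining e-values using demi-supermartingales, arXiv:2603.10329 (2026).

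[14] Y. Zhu and J. C. Duchi, Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality, arXiv:2609.05360 (2026).

[15] F. Orabona and K.-S. Jun, Tight concentrations and confidence sequences from the regret of universal portfolio, *IEEE Trans. Inf. Theory* **70**, 436 (2024).

[16] I. Waudby-Smith and A. Ramdas, Estimating means of bounded random variables by betting, *J. R. Stat. Soc. B* **86**, 1 (2024).

[17] D. I. Cartwright and M. J. Field, A refinement of the arithmetic mean-geometric mean inequality, *Proc. Am. Math. Soc.* **71**, 36 (1978).
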